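# CONVERGENCE RATE OF THE MAXIMUM LIKELIHOOD ESTIMATE OVER ROUGH HÖLDER CLASSES

Claude

*Autonomous unpublished manuscript*

We study the maximum likelihood estimate (MLE), computed without a sieve, over a Hölder ball of periodic densities of smoothness $0<s<1$ in dimension $d$. The true density is assumed to be bounded away from zero. For $d>2s$, the entropy theory of Shen and Wong and of Birgé and Massart bounds the squared error by $n^{-s/d}$, while the minimax rate is $n^{-2s/(2s+d)}$. We prove that for every $d\ge4$ the worst-case risk of the MLE is $n^{-s(2-s)/d}$ up to a logarithmic factor, which lies strictly between the two. For $d=1$ the MLE attains the minimax rate, however small $s$ is, and for $d=2$ it does so up to a logarithmic factor. For $d=3$ we obtain bounds that do not match. The main tool is a polylogarithmic bound, valid for $d\ge4$, on the optimal potential for transporting the uniform measure to a Poisson sample under a concave cost.

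*Key words and phrases.* Convergence rate, maximum likelihood, method of sieves, non-Donsker class, optimal transport.

## 1. Introduction.

In this paper, we ask how much is lost when a likelihood is maximized over a very large parameter space with no sieve. For periodic Hölder densities of smoothness less than one, bounded away from zero, we find the exponent of the risk in every dimension except three.

Let $\mathbb T_H=\mathbb R^d/H\mathbb Z^d$ be the torus of side $H$, with geodesic distance $|x-y|$, and write $\mathbb T=\mathbb T_1$. Fix $0<s<1$, $L>0$, $0<a<1$ and $0\le b\le a$. The parameter space is

$$\Theta=\Big\{\theta:\mathbb T\to[b,\infty):\ \int\theta=1,\ |\theta(x)-\theta(y)|\le L|x-y|^s\Big\}.$$

Let $Y_1,\dots,Y_n$ be independent with density $\theta_0\in\Theta$, and let $L_n(\theta)=n^{-1}\sum_i\log\theta(Y_i)$. By an MLE we mean any measurable $\hat\theta_n\in\Theta$ with

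$$L_n(\hat\theta_n)\ge\sup_{\theta\in\Theta}L_n(\theta)-1/n.\tag{1.1}$$

Its worst-case risk is

$$\mathcal R_n=\sup_{\theta_0\in\Theta,\ \theta_0\ge a}\mathbb E\|\hat\theta_n-\theta_0\|_2^2 .$$

Since $\theta_0\ge a$ and $\Theta$ is bounded, this loss is equivalent to the squared Hellinger distance.

The minimax risk is of order $n^{-2s/(2s+d)}$ [Birgé (1983), Yang and Barron (1999)]. It is attained by a histogram, which is a sieve MLE. The metric entropy of $\Theta$ has index $d/s$. When $d>2s$ and $b>0$, the general theorems of Shen and Wong (1994) and Birgé and Massart (1993) give only $n^{-s/d}$ for the squared error of $\hat\theta_n$.

This gap is a standard argument for sieves, and Shen and Wong draw that conclusion for regression in their Example 3. However, $n^{-s/d}$ is only an upper bound. The lower bound of Birgé and Massart concerns a specially constructed subset of a Hölder ball. For least squares over the full ball, Schmidt-Hieber and Zamolodtchik (2022) list the question as open.

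Later work has settled other large classes. For log-concave densities and some classes built from sets, the entropy bound is itself minimax up to logarithmic factors [Kur, Dagan and Rakhlin (2019), Han (2021)]. For convex regression in high dimension, least squares is suboptimal and is as slow as the entropy bound allows [Kur, Gao, Guntuboyina and Sen (2024)]. Wang (2026) sharpened that result and proved its analogue for Lipschitz regression, the case $s=1$. In all these problems the entropy bound has the correct exponent.

We show that for $s<1$ and $d>2s$ it never does. In dimensions one and two, a sieve cannot improve the exponent of the MLE. In dimension $d\ge4$ it can, and the exponent of the MLE is $s(2-s)/d$. The class is not altered to produce these effects. They arise because the linear part of the log-likelihood, maximized over a Hölder ball, is a transport cost, and this cost is insensitive to the coarse shape of the density.

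Section 2 states the results and describes the argument. Section 3 gives numerical illustrations, and Section 4 contains the proofs.

## 2. Main results.

Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $d,s,L$ and $a$. Statements involving $n$ hold for all sufficiently large $n$ and every estimate satisfying (1.1).

### 2.1. *Dimension four and higher.*

**THEOREM 1.** *Let $d\ge4$, $0<s<1$ and $\kappa=3+12(d+1)/s$. Then*

$$c\,n^{-s(2-s)/d}\le\mathcal R_n\le C\,n^{-s(2-s)/d}(\log n)^{\kappa}.$$

**REMARK 1.** For $d\ge4$ we have $s/d<s(2-s)/d<2s/(2s+d)$. Thus the MLE is faster than the entropy bound by a power of $n$, and slower than the best sieve estimate by a power of $n$. We have not tried to optimize $\kappa$.

### 2.2. *Dimensions one to three.*

**THEOREM 2.** *Let $0<s<1$. Then*

$$\mathcal R_n\le C\times\begin{cases}n^{-2s/(2s+1)},&d=1,\\ \big(n^{-1}\log^2n\big)^{s/(s+1)},&d=2,\\ n^{-2s/(3+3s)},&d=3.\end{cases}$$

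*If $d=3$ and $s>1/2$, then also $\mathcal R_n\ge c\,n^{-s(2-s)/3}$.*

**REMARK 2.** The first bound is the minimax rate, and the second is minimax up to a logarithmic factor. For $d=3$ and $s>1/2$ the MLE is suboptimal. We do not determine the exponent for $d=3$, nor whether the MLE is optimal when $d=3$ and $s\le1/2$.

### 2.3. *A bound for optimal transport.*

Let $\mathcal K_H$ be the set of functions $u$ on $\mathbb T_H$ with $|u(x)-u(y)|\le|x-y|^s$. Let $\mu$ be a finitely supported measure on $\mathbb T_H$, and let $m$ be the uniform measure of the same mass. The Kantorovich–Rubinstein theorem [Villani (2003), Theorem 1.14] states that

$$\max_{u\in\mathcal K_H}\int u\,d(\mu-m)=\min_\pi\int|x-y|^s\,\pi(dx,dy),\tag{2.1}$$

where $\pi$ has first marginal $m$ and second marginal $\mu$. For any optimal $u$ and $\pi$,

$$u(y)-u(x)=|x-y|^s\quad\text{for $\pi$-almost every }(x,y).\tag{2.2}$$

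For $d\ge2$ and $\mu\ne0$, Lemma 3 shows that exactly one maximizer has integral zero. We call it $u_\mu$, and put $u_\mu=0$ when $\mu=0$.

**THEOREM 3.** *Let $d\ge4$, $0<s<1$ and $K>0$. Let $H\ge2$ be a power of two, and let $\mu$ be a Poisson process on $\mathbb T_H$ with constant intensity in a fixed compact interval $I\subset(0,\infty)$. There is $C=C(d,s,I,K)$ such that*

$$\mathbb P\big(\|u_\mu\|_\infty>C(\log H)^6\big)\le H^{-K}.$$

*Outside this event, no optimal plan moves mass farther than $(2C)^{1/s}(\log H)^{6/s}$.*

**REMARK 3.** Here is an informal account of Theorem 1. Write $N=n^{1/d}$. The MLE gains log-likelihood of order $N^{-s}$ by placing a cusp at each observation, and the entropy bound charges this whole gain to the squared error. By Theorem 3, oscillations of height about $N^{-s}$ already collect the gain. Superimposing them on a background of slope $q$ loses only about $N^{-(2-s)}q^2$. The constraint therefore acts as a quadratic roughness penalty, with bandwidth $N^{-(2-s)/2}$ and squared bias $N^{-s(2-s)}$.

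**REMARK 4.** The quadratic loss in Remark 3 is proved using the fact that one measure in (2.1) is continuous. In regression both measures are discrete, and we make no claim about that case.

**REMARK 5.** Several ingredients have precedents.

- Expected local suprema were used to analyze least squares by Chatterjee (2014) and Prasadan and Neykov (2024). Lemma 2(i) combines covering with concentration in the manner of Kur, Putterman and Rakhlin (2023).
- Lemma 3 is a stability estimate for potentials. Delalande and Mérigot (2023) prove estimates of this kind for quadratic cost.
- Lemma 4 uses the level-set method of De Giorgi and Stampacchia (1965), and Lemma 5 uses the sequential coupling of Marton (1996).
- The last step in the proof of Theorem 1 is an elementary form of the smoothness of the semi-discrete dual problem [Kitagawa, Mérigot and Thibert (2019)].

For related work on transport and matching of Poisson samples, see Huesmann and Sturm (2013) and Holroyd, Janson and Wästlund (2022).

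## 3. Examples.

**EXAMPLE 1** (Rough densities on the circle). Let $d=1$ and $s=1/4$. The entropy integral diverges, and the general theory gives the squared error $n^{-1/4}$. By Theorem 2 the risk of the MLE is of order $n^{-1/3}$, which is minimax. At $s=1/2$ the general theory gives $n^{-1/2}\log n$, and Theorem 2 removes the logarithm.

**EXAMPLE 2** (The effect of dimension). Let $s=1/2$. The table lists the exponents of $1/n$ in the squared error, ignoring logarithms.

| $d$ | Entropy bound | MLE | Best sieve |
|---|---|---|---|
| 2 | $1/4$ | $1/3$ | $1/3$ |
| 3 | $1/6$ | between $2/9$ and $1/4$ | $1/4$ |
| 4 | $1/8$ | $3/16$ | $1/5$ |
| 8 | $1/16$ | $3/32$ | $1/9$ |

For $d\ge4$, the lower bound is attained at a density $1+t\cos(2\pi kx_1)$, with $k$ of order $n^{(2-s)/(2d)}$ and $t$ of order $k^{-s}$. The MLE flattens this wave, although a histogram can recover it.

## 4. Technical proofs.

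Write $\mathcal K=L\mathcal K_1$ and $\delta_n=n^{-s/(2s+d)}$, and let $\mathbb P_n$ be the empirical measure. Every $\theta\in\Theta$ is bounded by $B=1+Ld^{s/2}$. Define the score process

$$Z_n(u)=\frac1n\sum_{i=1}^n\frac{u(Y_i)}{\theta_0(Y_i)}-\int u .$$

Then $\mathbb EZ_n(u)=0$ for nonrandom $u$, and $\mathbb E\sup_{\|v\|_\infty\le t}|Z_n(v)|\le2t$. Maximizers over compact sets are always chosen measurably.

We use two standard facts.

(F1) A subset of $\mathcal K$ with sup-norm diameter at most $4B$ is covered by $\exp(Ct^{-d/s})$ sup-norm balls of radius $t\le B$, with centers in the subset [Kolmogorov and Tikhomirov (1959)].

(F2) Suppose that changing one observation changes each of $S_1,\dots,S_M$ by at most $t/n$. Then $\mathbb E\max_kS_k\le\max_k\mathbb ES_k+t(n^{-1}\log M)^{1/2}$. This follows from the bounded differences inequality [Boucheron, Lugosi and Massart (2013)].

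We also need a smoothing operation that leaves room in the Hölder constraint. For $h>0$ let $\omega(r)=(r+h)^s-h^s$. For $u\in\mathcal K_H$ put $u^h(x)=\min_y\{u(y)+\omega(|x-y|)\}$. With $\gamma=2-2^s$ and $r=|x-y|$,

$$\|u^h-u\|_\infty\le h^s,\qquad |u^h(x)-u^h(y)|\le\omega(r)\le\min\{h^{s-1}r,\ r^s-\gamma\min(r,h)^s\}.\tag{4.1}$$

Indeed, $\omega$ is concave and subadditive, $\omega(r)\ge r^s-h^s$, and $r^s+h^s-(r+h)^s$ increases in both $r$ and $h$.

**LEMMA 1.** *There is a constant $\varepsilon>0$ such that the following hold for $0<t\le c$.*

(i) *If $\theta'\in\Theta$ and $\|\theta'-\theta_0\|_\infty\le t$, then*

$$c\,\mathbb P_n(\hat\theta_n-\theta_0)^2\le Z_n(\hat\theta_n)-Z_n(\theta')+Ct^2+1/n.$$

(ii) *Let $g$ be nonrandom and $v$ random, with $g+v\in\mathcal K$, $\|g-\theta_0\|_\infty\le t$ and $\|v\|_\infty\le t$. Then*

$$\varepsilon\,\mathbb E\|\hat\theta_n-\theta_0\|_2^2\le\mathbb E\sup_{\theta\in\Theta}\big\{Z_n(\theta)-\varepsilon\|\theta-\theta_0\|_2^2\big\}-\mathbb EZ_n(v)+C(t^2+\delta_n^2).$$

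PROOF. We have $\log(1+x)\le x-cx^2$ on $[-1,B/a]$ and $\log(1+x)\ge x-x^2$ on $[-\frac12,\frac12]$. Apply the first inequality to $\hat\theta_n/\theta_0-1$ and the second to $\theta'/\theta_0-1$. Then (1.1) gives (i).

For (ii), let $c_v=1-\int(g+v)$, so that $|c_v|\le2t$. Put $\tau=4t/(1-a)$ and $\theta'=(1-\tau)(g+v+c_v)+\tau$. Then $\theta'\ge a$, $\theta'\in\Theta$ and $\|\theta'-\theta_0\|_\infty\le Ct$. Since $\mathbb E|Z_n(1)|\le Cn^{-1/2}$,

$$\mathbb EZ_n(\theta')\ge\mathbb EZ_n(v)-C(t^2+1/n).$$

Partition $\mathbb T$ into cubes of side $1/\lceil n^{1/(2s+d)}\rceil$. Let $V$ be the total volume of the cubes $Q$ with $\mathbb P_n(Q)<a|Q|/2$. Chernoff's bound gives $\mathbb EV\le\exp(-cn^{2s/(2s+d)})$. The function $\Delta=\hat\theta_n-\theta_0$ oscillates by at most $C\delta_n$ on each cube, so

$$\|\Delta\|_2^2\le C(\mathbb P_n\Delta^2+\delta_n^2+V).$$

Combine this with (i), choosing $\varepsilon$ so that $2\varepsilon\|\Delta\|_2^2$ appears on the left, and take expectations. □

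For $z\in\mathcal K$ and $t>0$ define

$$\Phi_t(z)=\mathbb E\sup\{Z_n(v):\|v\|_\infty\le t,\ z+v\in\mathcal K\},\qquad W(t)=\sup_{z\in\mathcal K}\Phi_t(z).$$

The function $W$ is nondecreasing, and $0\le W(t)\le2t$.

**LEMMA 2.** *Let $0<t\le B$.*

(i) $W(2t)\le W(t)+Ct^{1-d/(2s)}n^{-1/2}$.

(ii) *For $0<h<1/2$ there is $z\in\mathcal K$, with Lipschitz constant at most $C_1h^{s-1}$, such that $\Phi_t(z)\ge W(t)-Cth^s$.*

(iii) *If $\theta_0\equiv1$ and $d>2s$, then $\mathbb E\sup_{\mathcal K}Z_n\le\Phi_t(0)+Ct^{1-d/(2s)}n^{-1/2}$.*

PROOF. (i) Fix $z$. By (F1), cover $\{u\in\mathcal K:\|u-z\|_\infty\le2t\}$ by balls of radius $t$ with centers $z_k$ in this set. Let $S_k$ be the supremum of $Z_n(u-z)$ over $u\in\mathcal K$ with $\|u-z_k\|_\infty\le t$. Then $\mathbb ES_k=\Phi_t(z_k)\le W(t)$. One observation changes $S_k$ by at most $6t/(an)$, so (F2) applies.

(ii) Since $\mathcal K$ is convex, $\Phi_t$ is concave. It is also continuous in the sup-norm. Indeed, if $\|z-z'\|_\infty\le\eta$, contracting $z+v$ toward $z'$ gives $\Phi_t(z')\ge\Phi_t(z)\,t/(t+\eta)$.

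Translating $z$ by $y$ has the same effect on $\Phi_t$ as translating $\theta_0$ by $-y$. Observations from $\theta_0$ and from its translate can be coupled to agree with probability at least $1-L|y|^s$. The two weights $1/\theta_0$ differ by at most $L|y|^s/a^2$. Hence

$$|\Phi_t(z(\cdot+y))-\Phi_t(z)|\le Ct|y|^s .$$

Take a near-maximizer of $\Phi_t$, and convolve it with a fixed smooth probability density rescaled to the ball of radius $h$. Jensen's inequality gives the bound on $\Phi_t$, and the Hölder condition gives the Lipschitz bound.

(iii) Now $\Phi_t$ is invariant under translations and under addition of constants. Averaging over all translations gives $W(t)=\Phi_t(0)$. Since $Z_n(1)=0$, we have $\mathbb E\sup_{\mathcal K}Z_n=\Phi_B(0)$. Sum (i) over $t,2t,4t,\dots$; the series is geometric because $d>2s$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 2. Let $h\to0$ with $h\ge n^{-1/(2s+d)}$. Put $r_j=2^{-j}c_0h$ and $t_j=\gamma Lr_j^s/4$, where $c_0<1$ is a small constant. Let $J$ be the first index with $r_J\le n^{-1/d}$.

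For $j<J$, take $z_j$ from Lemma 2(ii) with $t=t_j$, and let $v_j$ attain the supremum defining $\Phi_{t_j}(z_j)$. Put $v_J=0$. With $A=4(1+C_1/L)$, define

$$\lambda_j=A(r_j/h)^{1-s}\quad(1\le j\le J),\qquad\lambda_0=1-\sum_{j=1}^J\lambda_j,$$

and choose $c_0$ so that $\lambda_0\ge0$. Let $v=\sum_j\lambda_jv_j$ and $g=L(\theta_0/L)^h$.

We check that $g+v\in\mathcal K$. Let $r=|x-y|$. If $r\ge r_0$, then $|v(x)-v(y)|\le2t_0\le\gamma Lr_0^s$, and (4.1) suffices. If $r<r_0$, let $j$ be the first index with $r_j\le r$, or $j=J$ if $r<r_J$. Then $j\ge1$, $r<2r_j$, and the increment of $v_j$ is at most $Lr^s/2$. Every other $v_i$ has increment at most $Lr^s+C_1h^{s-1}r$. Thus the increment of $g+v$ is at most

$$Lr^s-\tfrac12\lambda_jLr^s+(L+C_1)h^{s-1}r\le Lr^s .$$

By Lemma 2, for $0\le j\le J$,

$$\mathbb EZ_n(v_j)\ge W(t_0)-Ch^{2s}-Cn^{-1/2}\sum_{i=1}^jr_i^{s-d/2}.$$

For $j=J$ this uses $W(t_J)\le2t_J\le Cn^{-1/2}r_J^{s-d/2}$. Averaging with the weights $\lambda_j$,

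$$\mathbb EZ_n(v)\ge W(t_0)-Ch^{2s}-Cn^{-1/2}h^{s-1}\sum_{i=1}^Jr_i^{1-d/2}.\tag{4.2}$$

Next cover $\Theta$ by $\exp(Ch^{-d})$ balls of radius $t_0$ with centers $\theta_k\in\Theta$. Let $S_k$ be the supremum whose expectation is $\Phi_{t_0}(\theta_k)$. For $\theta$ in the $k$th ball,

$$Z_n(\theta-\theta_0)-\varepsilon\|\theta-\theta_0\|_2^2\le S_k+G_k+\varepsilon t_0^2,\qquad G_k=Z_n(\theta_k-\theta_0)-\tfrac\varepsilon2\|\theta_k-\theta_0\|_2^2 .$$

The summands of $Z_n(\theta_k-\theta_0)$ are bounded and have variance at most $C\|\theta_k-\theta_0\|_2^2$. Hence $\mathbb E\exp(cnG_k)\le1$ for small $c$, and $\mathbb E\max_kG_k\le Ch^{-d}/n\le Ch^{2s}$. By (F2), $\mathbb E\max_kS_k\le W(t_0)+Ch^{2s}$. Lemma 1(ii) and (4.2) now give

$$\mathcal R_n\le Ch^{2s}+Cn^{-1/2}h^{s-1}\sum_{i=1}^Jr_i^{1-d/2}.$$

For $d=1,2,3$ the sum is at most $Ch^{1/2}$, $C\log n$ and $Cn^{1/6}$, respectively. Choose $h^{2s+1}=1/n$, $h^{s+1}=n^{-1/2}\log n$ and $h^{s+1}=n^{-1/3}$ in the three cases. □

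The next lemma says that a nearly optimal potential differs from the optimal one by a slowly varying function.

**LEMMA 3.** *Let $d\ge2$ and $\mu\ne0$, and let $u$ be a maximizer in* (2.1). *Let $D(x)$ be the distance from $x$ to the support of $\mu$. For $\xi\in\mathbb R^d$ put*

$$\beta_\xi(x)=u(x+\xi)+u(x-\xi)-2u(x)+|\xi|^2D(x)^{s-2}.$$

*Then $\beta_\xi\ge0$ almost everywhere. If $u-\psi\in\mathcal K_H$, there is a function $\sigma\ge0$ with $\int\sigma\,dm=\int\psi\,d(\mu-m)$ such that, for every $\xi$ and almost every $x$,*

$$|\psi(x+\xi)-\psi(x)|\le(\sigma+\beta_\xi)(x)+(\sigma+\beta_\xi)(x+\xi).\tag{4.3}$$

*In particular, the maximizer is unique up to an additive constant.*

PROOF. Let $\pi$ be optimal, and let $(x,y)$ satisfy (2.2), with $y$ in the support of $\mu$ and $x$ outside it. Since $u-\psi\in\mathcal K_H$, we have $\psi(y)\ge\psi(x)$. Put

$$F(\xi)=u(x+\xi)-u(y)+|x+\xi-y|^s\ge0 .$$

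The Hölder condition for $u-\psi$ at the points $x+\xi$ and $y$ gives $\psi(x+\xi)\le\psi(y)+F(\xi)$.

Let $z\in\mathbb R^d$ be a shortest representative of $x-y$. By concavity,

$$|z+\xi|^s+|z-\xi|^s\le2(|z|^2+|\xi|^2)^{s/2}\le2|z|^s+|\xi|^2|z|^{s-2}.$$

Together with (2.2), this shows that $0\le F(\xi)\le F(\xi)+F(-\xi)\le\beta_\xi(x)$. Let $\sigma(x)$ be the conditional mean of $\psi(y)-\psi(x)$ given $x$ under $\pi$. Then $\psi(x+\xi)-\psi(x)\le\sigma(x)+\beta_\xi(x)$. Applying this also at $x+\xi$ with $-\xi$ gives (4.3).

If $u-\psi$ is another maximizer, then $\sigma=0$. Since $D^{s-2}$ is integrable, $\|\psi(\cdot+\xi)-\psi\|_1=O(|\xi|^2)$. Dividing a translation into many equal steps shows that $\psi$ is constant. □

PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 2. In both cases $d>4-2s$. Let $A$ be a large constant, and put

$$k=\lceil An^{(2-s)/(2d)}\rceil,\qquad t=Lk^{-s}/(2\pi),\qquad\theta_0(x)=1+t\cos(2\pi kx_1).$$

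For large $n$ we have $\theta_0\in\Theta$ and $\theta_0\ge a$. The condition $d>4-2s$ implies

$$t^{1-d/(2s)}n^{-1/2}=o(t^2),\qquad ntk^{-d}\to\infty,\qquad nt^2\to\infty.\tag{4.4}$$

It is enough to derive a contradiction from $\mathbb E\|\hat\theta_n-\theta_0\|_2^2\le t^2/16$. The constants $C$ below do not depend on $A$.

Couple the $Y_i$ with independent uniform points $U_i$ as follows. With probability $1-t$, let $Y_i=U_i$. Otherwise draw $Y_i$ from the density $1+\cos(2\pi kx_1)$. Let $\mu=n^{-1}\sum_i\delta_{U_i}$ and $Z^0(\varphi)=\int\varphi\,d\mu-\int\varphi$. Then $u=Lu_\mu$ maximizes $Z^0$ over $\mathcal K$.

Let $v$ maximize $Z^0$ over $\{v\in\mathcal K:\|v\|_\infty\le t\}$, and put $\theta'=1+v-\int v\in\Theta$. Lemma 2(iii), Lemma 1(i) and (4.4) give

$$\mathbb EZ^0(u-\theta')\le t^2,\qquad Z_n(\theta'-\hat\theta_n)\le Ct^2.\tag{4.5}$$

We have $|Z_n(\varphi)-Z^0(\varphi)|\le\int|\varphi|\,d\nu$ for the following random measure $\nu$. A pair of the first kind contributes $2t\delta_{U_i}/n$, and any other pair contributes $(2\delta_{Y_i}+\delta_{U_i})/n$. Partition $\mathbb T$ into cubes $Q$ of side $1/k$. By (4.4),

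$$\mathbb E\nu(Q)^2\le C(t^2|Q|^2+t|Q|/n)\le Ct^2|Q|^2 .$$

The function $\varphi=\theta'-\hat\theta_n$ oscillates by at most $Ct$ on each cube, and $\mathbb E\|\varphi\|_2^2\le Ct^2$ by assumption. Hence

$$\mathbb E\int|\varphi|\,d\nu\le\mathbb E\Big[\|\varphi\|_2\Big(\sum_Q\frac{\nu(Q)^2}{|Q|}\Big)^{1/2}+Ct\,\nu(\mathbb T)\Big]\le Ct^2 .$$

With (4.5), this shows that $\psi=u-\hat\theta_n$ satisfies $\mathbb EZ^0(\psi)\le Ct^2$.

Since $\mathbb P(D(x)\le r)\le Cnr^d$, we have $\mathbb E\int D^{s-2}\le Cn^{(2-s)/d}$. Integrate (4.3) for $\psi/L$, with $\xi$ along the first axis and $|\xi|=tn^{-(2-s)/(2d)}$. This yields $\mathbb E\|\psi(\cdot+\xi)-\psi\|_1\le Ct^2$. For large $n$, $|e^{2\pi ik|\xi|}-1|\ge4k|\xi|\ge4At$. Therefore

$$\mathbb E\Big|\int\psi(x)e^{-2\pi ikx_1}\,dx\Big|\le Ct/A .$$

By uniqueness, the law of $u$ is translation invariant, so $\mathbb Eu(x)=0$ for all $x$. It follows that $|\mathbb E\int\hat\theta_n\cos(2\pi kx_1)|\le Ct/A$. On the other hand, $\int\theta_0\cos(2\pi kx_1)=t/2$ and $\mathbb E\|\hat\theta_n-\theta_0\|_1\le t/4$. This is a contradiction when $A>4C$. □

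We turn to Theorem 3. Adjusting the constant, we may assume that $H$ is large. Write $\ell=\log H$. A *dyadic cube* is a cube of the standard partition of $\mathbb T_H$ with side $2^j$, where $1\le2^j\le H$. Unit cubes are denoted by $q$. Call a point configuration $\mu$ *regular* if $\mu(q)\le C_0\ell$ for every $q$ and $\mu(\mathbb T_H)\ge\frac12H^d\min I$. Until Theorem 3 is proved, constants may also depend on $C_0$, $I$ and $K$.

**LEMMA 4.** *Let $d\ge4$ and $A\ge1$. Let $\mu$ and $\mu'$ be regular, and suppose that their total variation measure satisfies $|\mu-\mu'|(S)\le A|S|^{1/2}$ for every dyadic cube $S$. Then*

$$\|u_\mu-u_{\mu'}\|_\infty\le CA\ell^4.$$

PROOF. Write $u,u'$ for the two potentials and $m,m'$ for the two uniform measures. Put $\nu=|\mu-\mu'|+AH^{-d/2}\,dx$. Then $\nu$ dominates $|(\mu-m)-(\mu'-m')|$, and $\nu(S)\le2A|S|^{1/2}$ for dyadic $S$.

Subtract from $u-u'$ a median with respect to volume, and call the result $w$. Its oscillation on a unit cube is at most $\rho=2d^{s/2}$. For $\tau\ge0$ and $\Lambda\ge4\rho$, let $\psi=\min\{(w-\tau)_+,\Lambda\}$.

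The class $\mathcal K_H$ is closed under maxima, minima and addition of constants. Thus $u-\psi$ and $u'+\psi$ both belong to it. Optimality of $u'$ gives $\int\psi\,d(\mu'-m')\le0$. Hence the function $\sigma$ of Lemma 3 satisfies

$$c\int\sigma\,dx\le\int\psi\,d(\mu-m)\le\int\psi\,d\nu\le\Lambda\,\nu(w>\tau).\tag{4.6}$$

*An energy bound.* Let $\psi_q$ be the mean of $\psi$ on $q$, and let $q'=q+e$ for a coordinate vector $e$. Let $\chi\ge0$ be a translate of a fixed smooth compactly supported function, equal to one on $q\cup q'$. Move the second difference in $\beta_\xi$ from $u$ to $\chi$. Since $u$ has bounded oscillation near $q$ and $\mu$ is regular,

$$\int_{q\cup q'}\beta_\xi\le\int\chi\beta_\xi\le C|\xi|^2\Big(1+\int\chi D^{s-2}\Big)\le C\ell|\xi|^2,\qquad|\xi|\le1 .$$

Divide the translation by $e$ into $k$ equal steps and use (4.3). This gives

$$|\psi_q-\psi_{q'}|\le2k\int_{q\cup q'}\sigma+C\ell/k\qquad\text{for every integer }k\ge1.$$

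Also $|\psi_q-\psi_{q'}|\le2$. Optimizing over $k$ gives $(\psi_q-\psi_{q'})^2\le C\ell\int_{q\cup q'}\sigma$.

Put $\varphi_q=(\psi_q-\rho)_+$, and let $\mathcal E$ be the sum of $(\varphi_q-\varphi_{q'})^2$ over adjacent unit cubes. By (4.6),

$$\mathcal E\le C\ell\Lambda\,\nu(w>\tau).\tag{4.7}$$

*A trace inequality.* Let $\varphi_S$ be the mean of $\varphi$ on a dyadic cube $S$, and let $S^+$ be the parent of $S$. The discrete Poincaré inequality on cubes gives

$$\sum_{S\text{ of side }2^j}\nu(S)(\varphi_S-\varphi_{S^+})^2\le CA\,2^{-jd/2}\,4^j\,\mathcal E\le CA\mathcal E.$$

The last step uses $d\ge4$. At least half of the unit cubes meet $\{w\le0\}$, and $\varphi$ vanishes on them. The Poincaré inequality therefore also gives $\nu(\mathbb T_H)\varphi_{\mathbb T_H}^2\le CAH^{2-d/2}\mathcal E\le CA\mathcal E$. Summing over the $O(\ell)$ scales by the triangle inequality in $L_2(\nu)$,

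$$\sum_q\nu(q)\varphi_q^2\le CA\ell^2\mathcal E.\tag{4.8}$$

*Iteration.* If $q$ meets $\{w>\tau+\Lambda\}$, then $\varphi_q\ge\Lambda-2\rho\ge\Lambda/2$. By (4.7) and (4.8),

$$\nu(w>\tau+\Lambda)\le CA\ell^3\Lambda^{-1}\,\nu(w>\tau).$$

Choose $\Lambda=C'A\ell^3$ so that the factor on the right is at most $1/2$. Since $\nu(\mathbb T_H)\le2AH^{d/2}$, some $k\le C\ell$ has $\nu(w>k\Lambda)<AH^{-d/2}$. The set $\{w>k\Lambda\}$ then contains no unit cube, so $w\le k\Lambda+\rho$ everywhere. Interchanging $\mu$ and $\mu'$ bounds $-w$. As $u-u'$ has integral zero, the lemma follows. □

**LEMMA 5.** *Let $\mu$ be a Poisson process on $\mathbb T_H$, and let $\mathcal A,\mathcal A'$ be events of probability at least $e^{-\lambda}$, where $\lambda>0$. There are configurations in $\mathcal A$ and $\mathcal A'$ which, within every dyadic cube $S$, differ on at most $8(\lambda|S|)^{1/2}+2\log(16H^d)$ unit cubes.*

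PROOF. Order the unit cubes. Generate two configurations cube by cube, one with law $\mathbb P(\cdot\mid\mathcal A)$ and one with law $\mathbb P$, using a maximal coupling at each step. Let $I_q$ indicate disagreement on $q$, and let $\alpha_q$ be its conditional probability given the past. The contents of different cubes are independent under $\mathbb P$. Pinsker's inequality and the chain rule for relative entropy therefore give $\mathbb E\sum_q\alpha_q^2\le\lambda/2$. So $\sum_q\alpha_q^2\le4\lambda$ with probability at least $7/8$.

For each $S$, successive conditioning gives $\mathbb E\exp\sum_{q\subset S}(I_q-2\alpha_q)\le1$. There are at most $2H^d$ dyadic cubes. Thus, with probability at least $3/4$, all of them satisfy

$$\sum_{q\subset S}I_q\le2\sum_{q\subset S}\alpha_q+\log(16H^d)\le4(\lambda|S|)^{1/2}+\log(16H^d).$$

Make the same construction for $\mathcal A'$, and glue the two couplings along the configuration with law $\mathbb P$. Both sets of inequalities hold with probability at least $1/2$. □

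PROOF OF THEOREM 3. Let $K'=K+d+1$. Choose $C_0$ so that $\mu$ is regular with probability at least $1-H^{-K'}$. Let $M$ be a median of $u_\mu(0)$. By translation invariance, it is a median of every $u_\mu(x)$. Fix $x$ and consider

$$\mathcal A=\{\mu\text{ regular},\ u_\mu(x)>M+t\},\qquad\mathcal A'=\{\mu\text{ regular},\ u_\mu(x)\le M\}.$$

We have $\mathbb P(\mathcal A')\ge1/4$. If $\mathbb P(\mathcal A)\ge H^{-K'}$, then Lemma 5 supplies a pair of configurations to which Lemma 4 applies with $A=C\ell^2$. This forces $t<C\ell^6$. The lower tail is treated in the same way.

Now take a union bound over the $H^d$ integer points and use the Hölder condition. With probability at least $1-H^{-K}$, the oscillation of $u_\mu$ is at most $C\ell^6$. Since $\int u_\mu=0$, the first assertion follows. The second follows from (2.2). □

PROOF OF THE UPPER BOUND IN THEOREM 1. We cut the torus into boxes on which $\theta_0$ is nearly constant and apply Theorem 3 in each. We then add a smooth approximation of $\theta_0$ to the resulting potentials.

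*Step 1. Rescaling.* Let $H$ be the power of two in $[n^{s/d},2n^{s/d})$, and let $N$ be the least multiple of $H$ with $N\ge n^{1/d}$. Put

$$h=N^{s/2},\qquad p=h^{s-1},\qquad\ell=\log N .$$

Then $N\asymp n^{1/d}$ and, since $d\ge4$,

$$(H/N)^s+H^{s-1}+N^sH^{-d/2}\le Cp^2.\tag{4.9}$$

On $\mathbb T_N$ let $X_i=NY_i$ and $f(x)=nN^{-d}\theta_0(x/N)$, so that $c\le f\le C$. Define

$$Z(u)=Z_n(u(N\,\cdot))=N^{-d}\Big[\sum_i\frac{u(X_i)}{f(X_i)}-\int u\Big].$$

The map $\theta\mapsto L^{-1}N^s\theta(\cdot/N)$ sends $\Theta$ into $\mathcal U=\{u\in\mathcal K_N:\|u\|_\infty\le BN^s/L\}$. Let $g$ be the smoothing (4.1), at scale $h$, of the image of $\theta_0$. It is nonrandom, belongs to $\mathcal K_N$, and has Lipschitz constant at most $p$.

We shall construct a random $v$ such that

$$g+v\in\mathcal K_N,\qquad\|v\|_\infty\le C\ell^6,\qquad\mathbb E\sup_{\mathcal U}Z-\mathbb EZ(v)\le Cp^2\ell^\kappa.\tag{4.10}$$

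Lemma 1(ii), with $t=CN^{-s}h^s$, then gives the theorem, because

$$N^{-s}p^2=N^{-2s}h^{2s}=N^{-s(2-s)}\ge c\,\delta_n^2 .$$

*Step 2. Reduction to homogeneous Poisson samples.* Extend the sample to an infinite sequence, and replace the number of points in $Z$ by an independent Poisson variable of mean $n$. The points then form a Poisson process of intensity $f$. Regarded as a signed measure, $Z$ changes by at most $CN^{-d/2}$ in expected total variation.

Partition $\mathbb T_N$ into boxes $Q$ of side $H$, and let $f_Q=\inf_Qf$. Retain each point $X\in Q$ independently with probability $f_Q/f(X)$. The retained points in $Q$ form a Poisson process $\mu_Q$ of intensity $f_Q$. Let $m_Q$ be the uniform measure on $Q$ with the same mass as $\mu_Q$, and put

$$\tilde Z(u)=N^{-d}\Big[\sum_Q\frac1{f_Q}\int u\,d\mu_Q-\int u\Big],\qquad Z^*(u)=N^{-d}\sum_Q\frac1{f_Q}\int u\,d(\mu_Q-m_Q).$$

Given the points before thinning, the conditional mean of $\tilde Z$ is the Poisson version of $Z$. By Jensen's inequality, passing to $\tilde Z$ cannot decrease the expected supremum over $\mathcal U$. This passage changes the signed measure by at most $C(H/N)^s$ in expected total variation. Passing from $\tilde Z$ to $Z^*$ changes it by at most $CH^{-d/2}$ in the same sense. By (4.9),

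$$\mathbb E\sup_{\mathcal U}Z\le\mathbb E\sup_{\mathcal U}Z^*+Cp^2,\qquad\mathbb E\sup_{\|v\|_\infty\le1}|Z(v)-Z^*(v)|\le Cp^2.\tag{4.11}$$

Identify the opposite faces of $Q$. Let $u_Q$, $\pi_Q$ and $T_Q$ be the potential, an optimal plan and the value of (2.1) for $\mu_Q$ on this torus. Let $U=C\ell^6$, and let $\Omega$ be the event on which:

- $\|u_Q\|_\infty\le U$ for all $Q$;
- every unit cube contains at most $C\ell$ retained points;
- every ball of radius $\ell$ in $\mathbb T_N$ contains a retained point.

The number of boxes is polynomial in $H$. By Theorem 3 and Poisson tail bounds, the constants can be chosen so that $\mathbb P(\Omega^c)\le H^{-2}$. Put

$$T=1_\Omega N^{-d}\sum_QT_Q/f_Q,\qquad R=(5U/\gamma)^{1/s}.$$

For large $n$ we have $R<h<H/4$ and $\ell^s\le U\le H^s$. Let $Q^\circ$ be the set of points of $Q$ farther than $R$ from its boundary. On $\Omega$, the density of $m_Q$ is at most $C\ell$, so

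$$m_Q(Q\setminus Q^\circ)\le C\ell RH^{d-1}.\tag{4.12}$$

By (2.2), $\pi_Q$ moves no mass farther than $R$. Thus, for $\pi_Q$-almost every $(x,y)$ with $x\in Q^\circ$, the distance in the small torus equals the distance in $\mathbb T_N$.

*Step 3. The supremum of the score.* Work on $\Omega$ and let $u\in\mathcal U$. For $\pi_Q$-almost every $(x,y)$ with $x\in Q^\circ$, we have $u(y)-u(x)\le u_Q(y)-u_Q(x)$. For the other pairs, the left side is at most $CH^s$ and the right side is nonnegative. By (4.12),

$$\int u\,d(\mu_Q-m_Q)\le T_Q+C\ell RH^{d+s-1}.$$

Off $\Omega$, use $\sup_{\mathcal U}Z^*\le CH^sN^{-d}\sum_Q\mu_Q(Q)$ and the Cauchy–Schwarz inequality. With (4.9) and (4.11), we obtain

$$\mathbb E\sup_{\mathcal U}Z\le\mathbb ET+C\ell Rp^2.\tag{4.13}$$

*Step 4. Construction of $v$.* Put $v=0$ off $\Omega$. On $\Omega$, give each retained point $X\in Q$ the weight $w(X)=u_Q(X)$, and define

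$$v(x)=\max_X\big\{w(X)+g(X)-g(x)-|x-X|^s\big\},\tag{4.14}$$

where the maximum is over all retained points. Then $g+v\in\mathcal K_N$, since it is a maximum of members of $\mathcal K_N$.

As $g\in\mathcal K_N$, we have $v\le U$. The retained point nearest to $x$ shows that $v(x)\ge-U-2\ell^s\ge-3U$. By (4.1), a point with $|x-X|>R$ contributes at most $U-\gamma R^s=-4U$. Hence the maximum in (4.14) is attained within distance $R$ of $x$. Finally, $v(X)\ge w(X)$ at every retained point.

*Step 5. The loss is quadratic in $p$.* Work on $\Omega$. Take a pair $(x,y)$ satisfying (2.2) for $\pi_Q$, with $x\in Q^\circ$, and let $y'\in Q$ attain the maximum in (4.14). Then

$$v(x)=u_Q(x)+g(y)-g(x)+\big[g(y')-g(y)-G_{yy'}(x)\big],\tag{4.15}$$

where

$$G_{yy'}(x)=w(y)-|x-y|^s-w(y')+|x-y'|^s .$$

We have $G_{yy'}(x)\ge0$, because $w(y)-|x-y|^s=u_Q(x)\ge w(y')-|x-y'|^s$. The bracket in (4.15) is therefore at most $2pR$. It can be positive only if $y'\ne y$ and $x$ belongs to

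$$E_{yy'}=\big\{x:\ |x-y|\le R,\ |x-y'|\le R,\ 0\le G_{yy'}(x)\le p|y-y'|\big\}.$$

To bound the volume of $E_{yy'}$, use polar coordinates about $y$. Let $r=|x-y|$, and let $\alpha$ be the angle between $x-y$ and $y'-y$. Then

$$|x-y'|^2=r^2+|y-y'|^2-2r|y-y'|\cos\alpha .$$

For fixed $r$, membership in $E_{yy'}$ confines $|x-y'|^s$ to a subinterval of $[0,R^s]$ of length at most $p|y-y'|$. It therefore confines $\cos\alpha$ to an interval of length $CpR^{2-s}/r$. For $d\ge3$, $\cos\alpha$ has a bounded density under the uniform law on the sphere. Integrating in $r$ gives $|E_{yy'}|\le CpR^{d+1}$.

There are at most $C\ell^2R^dH^d$ pairs of retained points of $Q$ within distance $2R$ of each other. The $\pi_Q$-integral of the bracket over $x\in Q^\circ$ is thus at most $Cp^2\ell^3R^{2d+2}H^d$.

For $x\in Q\setminus Q^\circ$ we use the crude bound $v(x)\le u_Q(x)+g(y)-g(x)+CH^s$, together with (4.12). Since $v(y)\ge u_Q(y)$, integrating $v(y)-v(x)$ against $\pi_Q$ and using (4.9) gives

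$$\int v\,d(\mu_Q-m_Q)\ge T_Q-\int g\,d(\mu_Q-m_Q)-Cp^2\ell^3R^{2d+2}H^d .$$

Given $\mu_Q(Q)$, the integral of $g$ is a sum of independent centered terms bounded by $CH^s$. Its expected absolute value is at most $CH^{s+d/2}\le Cp^2H^d$. Sum over $Q$ and apply (4.11) with $\|v\|_\infty\le3U$. We obtain

$$\mathbb EZ(v)\ge\mathbb ET-Cp^2\ell^3R^{2d+2}.$$

Since $\ell^3R^{2d+2}\le C\ell^\kappa$, this and (4.13) prove (4.10). □
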